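# THE EXACT λ-SEARCH FOR EQUALITY CONSTRAINED MINIMIZATION: WORST-CASE RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-Newton step that is too long can be shortened by a line search or by adding $\lambda I$ to the Hessian approximation. Vardi's exact λ-search chooses the $\lambda$ that minimizes the $\ell_1$ penalty function. We determine how much slower than a line search it can be near a nondegenerate solution, when the approximation is positive definite and is correct up to constant factors on the tangent space.

Suppose that on this space the approximation has condition number at most $\kappa$ and underestimates the curvature of the penalty function by at most a fixed factor $\theta>1$. The worst-case loss is bounded for $\theta<2$, of order $\log\kappa$ for $\theta=2$, and of order $\kappa^{1-2/\theta}$ for $\theta>2$. If the number $d$ of degrees of freedom is given instead of $\kappa$, the three orders are $1$, $d$ and $(\theta-1)^{2d}$. They are attained from open sets of starting points, with a constant approximation, a quadratic objective and one quadratic constraint.

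For $\theta>2$ we also treat linearly constrained quadratic problems, of unrestricted dimension, whose reduced Hessian is $\theta$ times its approximation. On this class no choice of trust region radii avoids a positive power of $\kappa$, and we find the best power.

**1. Introduction.** We are concerned with the problem

$$\min f(x)\quad\text{subject to}\quad h_i(x)=0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n,\ m<n, \tag{1.1}$$

and with methods that measure progress by $PL(x)=f(x)+\sum\mu_i|h_i(x)|$. Han [6] minimizes $PL$ along the quasi-Newton step. Vardi [15] replaces the Hessian approximation $B$ by $B+\lambda I$ and relaxes the linearized constraints. In the version for which he proves global convergence, $PL$ is minimized over $\lambda\ge0$. This *exact λ-search* gives the best single step that any choice of his trust region radius can give.

The global convergence theorems of the two authors are much alike, and neither contains a rate. We ask how much of the progress of a line search the λ-search retains when $B$ is right only up to constant factors.

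For unconstrained line searches the rate is classical. By the inequality of Kantorovich [7], it is controlled on quadratics by the eigenvalues of the Hessian *relative to* $B$, and the condition number $\kappa$ of $B$ itself plays no part. De Klerk, Glineur and Taylor [4] extend the sharp bound to smooth strongly convex functions. For trust regions the standard tool is the Cauchy decrease of Powell [12]; see also [3]. It compares the step with steepest descent and therefore loses a full factor $\kappa$.

Karimireddy, Stich and Jaggi [8] obtain linear rates for trust region methods under relative Hessian errors, but they multiply the quadratic term by a constant large enough to remove any underestimate. Semenov, Jaggi and Doikov [14] analyze steps with the matrix $B+\lambda I$ under absolute error bounds. For (1.1), Bai and Mei [1] give a local linear rate when $B$ is a multiple of the identity. We know of no earlier sharp rate for the search over $\lambda$.

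To describe our results, let $x^*$ be a nondegenerate solution and let the fixed coefficients $\mu_i$ exceed the moduli of its multipliers. Let $A$ be the restriction of $B$ to the tangent space, which has dimension $d=n-m$. Suppose that on this space the Hessian of the Lagrangian is at least $A$ and the curvature of $PL$ is at most $\theta A$, where $\theta>1$. A line search then removes, asymptotically, at least the fraction $1/\theta$ of $PL(x)-PL(x^*)$ per iteration. Define

$$J(\kappa)=1+\int_1^\kappa s^{-2/\theta}\,ds,\qquad K(d)=\sum_{j=0}^{d-1}(\theta-1)^{2j}. \tag{1.2}$$

For the exact λ-search we prove that the worst-case fraction lies between $1/(\theta J)$ and $4/J$ when $\operatorname{cond}A\le\kappa$ is prescribed. It lies between $1/(\theta K)$ and $4/K$ when $d$ is prescribed instead. So $\theta=2$ is a threshold. Above it the λ-search is polynomially better than the Cauchy estimate suggests, and it can be polynomially worse than a line search.

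The assumptions are stated in § 2. In § 3 we prove the inequality that takes the place of Kantorovich's. In § 4 we derive the rate, construct runs that attain it, and treat arbitrary sequences of radii on a model problem. Radius halving and the penalty coefficients are discussed in § 5. Our upper bounds apply to any matrices that satisfy the assumptions. Our examples keep $B$ constant, so they make no claim about runs with BFGS updates.

*Notation convention.* The iteration number is written as a superscript, and norms are Euclidean. The columns of $\nabla h$ are the constraint gradients. Throughout, $\theta>1$ is fixed and $\gamma=1-2/\theta$, so that

$$\kappa^\gamma=1+\gamma\,(J(\kappa)-1). \tag{1.3}$$

**2. The exact λ-search.** Let $L(x,v)=f(x)+h(x)^Tv$. We assume that $f$ and the $h_i$ have Lipschitz continuous second derivatives near $x^*$, that $\nabla L(x^*,v^*)=0$, and that $\nabla h(x^*)$ has full rank. For $x$ near $x^*$, let the columns of $Z(x)$ be an orthonormal basis of the null space of $\nabla h(x)^T$, chosen to be Lipschitz in $x$, and put $Z=Z(x^*)$. We assume that

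$$G=Z^T\nabla^2_{xx}L(x^*,v^*)Z\ \text{ is positive definite},\qquad \mu_i>|v_i^*|\quad(i=1,\dots,m).$$

The approximations $B$ are taken from a compact set of symmetric positive definite matrices.

Vardi's step $\Delta x(\lambda)$ minimizes $\nabla f^T\Delta x+\frac12\Delta x^T(B+\lambda I)\Delta x$ subject to $\alpha(\lambda)h+\nabla h^T\Delta x=0$. With $p=-\nabla h(\nabla h^T\nabla h)^{-1}h$, it is

$$\Delta x(\lambda)=\alpha p-Z(x)\left[Z(x)^TBZ(x)+\lambda I\right]^{-1}Z(x)^T(\nabla f+\alpha Bp), \tag{2.1}$$

where

$$\alpha(\lambda)=\min\left\{1,\ \max\left\{\frac1\lambda,\ \frac{\|B\|\,\|Z(x)^T\nabla f\|}{\lambda^2\|p\|}\right\}\right\}. \tag{2.2}$$

We take $\alpha=1$ if $\lambda=0$ or $p=0$. Thus $\Delta x(0)$ is the quasi-Newton step.

ALGORITHM (exact λ-search)

- *Step 1:* Choose $x^0$ and set $k=0$.
- *Step 2:* Choose $B^k$ and find $\lambda^k\ge0$ that minimizes $PL(x^k+\Delta x^k(\lambda))$.
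- *Step 3:* Set $x^{k+1}=x^k+\Delta x^k(\lambda^k)$, increase $k$, and go to Step 2.

We measure the error by

$$E(x)=PL(x)-f(x^*)=L(x,v^*)-f(x^*)+N(h(x)),\qquad N(y)=\sum_i\left(\mu_i|y_i|-v_i^*y_i\right). \tag{2.3}$$

The function $N$ is subadditive and positively homogeneous, and it lies between two positive multiples of $\|y\|$. For $t\in\mathbb R^d$ let $q_i(t)=\frac12t^TZ^T\nabla^2h_i(x^*)Zt$. The curvature of $PL$ in the direction $Zt$ is

$$\Phi(t)=t^TGt+2N(q(t))=t^TZ^T\nabla^2f(x^*)Zt+2\sum_i\mu_i|q_i(t)|.$$

The excess of $\Phi(t)$ over $t^TGt$ is what causes the Maratos effect [9]. Our hypothesis on $A=Z^TBZ$ is that, for some $\sigma>0$,

$$\sigma\,t^TAt\le t^TGt,\qquad \Phi(t)\le\theta\,t^TAt\qquad\text{for all }t\in\mathbb R^d. \tag{2.4}$$

It implies $\sigma\le\theta$.

**3. The decrease along the trust region curve.** In this section $A$ is any symmetric positive definite $d\times d$ matrix and $g\in\mathbb R^d$. Define

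$$t(\lambda)=-(A+\lambda I)^{-1}g,\qquad P(\lambda)=-g^Tt(\lambda),\qquad D(\lambda)=P(\lambda)-\frac\theta2\,t(\lambda)^TAt(\lambda),$$

and $W=g^TA^{-1}g$. Then $D(\lambda)$ is the decrease of a quadratic with gradient $g$ and Hessian $\theta A$. A line search along $t(0)$ reaches the minimizer of this quadratic and gains $W/(2\theta)$. We compare $\max D$ with that number.

Let $b_1\le\dots\le b_d$ be the eigenvalues of $A$, let $g_i$ be the coordinates of $g$ in an orthonormal basis of eigenvectors, and put $w_i=g_i^2/b_i$. With

$$\xi(\lambda,b)=\frac b{b+\lambda},\qquad \psi=\xi-\frac\theta2\xi^2=\frac{1-(1-\theta\xi)^2}{2\theta},$$

we have

$$W=\sum w_i,\qquad P(\lambda)=\sum w_i\,\xi(\lambda,b_i),\qquad D(\lambda)=\sum w_i\,\psi(\lambda,b_i). \tag{3.1}$$

Any numbers $b_i>0$ and $w_i\ge0$ arise in this way from a diagonal $A$.

**LEMMA 3.1.** *For $\lambda,b>0$,*

$$\frac{\partial}{\partial\lambda}(\lambda^\gamma\xi)=-\frac2\theta\lambda^{\gamma-1}\psi,\qquad \frac{\partial}{\partial b}(b^{-\gamma}\xi)=\frac2\theta b^{-\gamma-1}\psi.$$

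*Proof.* We have $b\,\partial_b\xi=-\lambda\,\partial_\lambda\xi=\xi(1-\xi)$ and $\xi(1-\xi)-\gamma\xi=(2/\theta)\psi$. ∎

The first identity gives the inequality and the second gives the extremal examples. The weight $\lambda^{\gamma-1}$ is familiar from the integral formula for fractional powers of an operator [2].

**THEOREM 3.2.** *If $\operatorname{cond}A\le\kappa$, there is a $\lambda$ with $0\le\lambda\le(\theta-1)\|A\|$ such that*

$$D(\lambda)\ge\frac{1}{\min\{J(\kappa),K(d)\}}\cdot\frac W{2\theta}.$$

*Proof.* Since $J$ is increasing, we may take $\kappa=b_d/b_1$. Put $\lambda_i=(\theta-1)b_i$, so that $\xi(\lambda_i,b_i)=1/\theta$. Let $\delta$ be the maximum of $D$ on $[\lambda_1,\lambda_d]$.

At $\lambda_1$ every $\xi$ in (3.1) is at least $1/\theta$, so $P(\lambda_1)\ge W/\theta$. At $\lambda_d$ every $\xi$ is at most $1/\theta$, so $\psi\ge\xi/2$ and $0\le P(\lambda_d)\le2\delta$. Lemma 3.1 gives

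$$\lambda_1^\gamma P(\lambda_1)=\lambda_d^\gamma P(\lambda_d)+\frac2\theta\int_{\lambda_1}^{\lambda_d}\lambda^{\gamma-1}D(\lambda)\,d\lambda.$$

Dividing by $2\lambda_1^\gamma$ and using (1.3), we obtain

$$\frac W{2\theta}\le\delta\left[\kappa^\gamma+\frac{J-1}\theta\right]=\delta\left[1+\left(1-\frac1\theta\right)(J-1)\right]\le\delta J.$$

For the second bound let $W_i=w_i+\dots+w_d$ and $W_{d+1}=0$. The number $\theta\xi(\lambda_i,b_j)$ lies in $(0,1]$ for $j<i$, equals $1$ for $j=i$, and lies in $[1,\theta)$ for $j>i$. Hence

$$2\theta\delta\ge2\theta D(\lambda_i)\ge w_i+\left[1-(\theta-1)^2\right]W_{i+1}=W_i-(\theta-1)^2W_{i+1}.$$

Multiplying by $(\theta-1)^{2(i-1)}$ and summing over $i$ gives $2\theta\delta K(d)\ge W$. ∎

For the examples we use the measure $d\omega=(2/\theta)\kappa^\gamma b^{-\gamma-1}db$ on $[1,\kappa]$. By (1.3) and Lemma 3.1,

$$\omega([1,\kappa])=\frac2\theta(J-1)=J-\kappa^\gamma,\qquad \int\psi(\lambda,b)\,d\omega(b)=\xi(\lambda,\kappa)-\kappa^\gamma\xi(\lambda,1). \tag{3.2}$$

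To *discretize* a measure on $[1,\kappa]$, we cut the interval into short pieces and move the mass of each piece to one of its points. Both $\psi$ and $\partial_\lambda\psi$ have bounded $b$-derivatives on $[0,\infty)\times[1,\kappa]$. A fine discretization therefore changes $\int\psi\,d\omega$ and its $\lambda$-derivative by arbitrarily little, uniformly in $\lambda\ge0$.

**THEOREM 3.3.** (a) *For every $\kappa\ge1$ there are $d$, $A$ and $g\ne0$ with $\operatorname{cond}A\le\kappa$ and*

$$\sup_{\lambda\ge0}D(\lambda)\le\frac4{J(\kappa)}\cdot\frac W{2\theta}.$$

(b) *For every $d$ and every $\epsilon>0$ there are $A$ and $g\neq0$ with*

$$\sup_{\lambda\ge0}D(\lambda)\le\frac{1+\epsilon}{K(d)}\cdot\frac W{2\theta}.$$

*Proof.* (a) Add to $\omega$ a mass $\kappa^\gamma$ at $b=1$ and a mass $1$ at $b=\kappa$. The total mass is $W=J+1$. By (3.2) the integral of $\psi$ is

$$2\xi(\lambda,\kappa)-\frac\theta2\xi(\lambda,\kappa)^2-\frac\theta2\kappa^\gamma\xi(\lambda,1)^2\le\frac2\theta<\frac4J\cdot\frac W{2\theta}.$$

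A fine discretization supplies the $b_i$ and $w_i$.

(b) Take $w_i=(\theta-1)^{2(d-i)}$ and $b_i=R^{2i}$ with $R$ large, so that $W=K(d)$. For each $\lambda\ge0$ there is an $i$ such that $b_j\le\lambda/R$ for $j<i$ and $b_j\ge R\lambda$ for $j>i$. Since $2\theta\psi\le1$, we have, uniformly in $\lambda$,

$$2\theta D(\lambda)\le w_i+\left[1-(\theta-1)^2\right]W_{i+1}+O(1/R)=1+O(1/R).\qquad∎$$

**4. Convergence properties.** We return to the setting of § 2. For $x$ near $x^*$ let

$$u=Z^T(x-x^*),\qquad \varepsilon^2=\|u\|^2+\|h(x)\|,$$

and use the notation of § 3 with $A=Z^TBZ$ and $g=Gu$. A quantity like $\varepsilon^2$ is also used in [1].

**LEMMA 4.1.** *As $x\to x^*$, uniformly in $B$, in $\lambda\ge0$ and in $\tau\in[0,1]$,*

$$E(x+\tau\Delta x(\lambda))=\tfrac12(u+\tau t)^TG(u+\tau t)+N\big((1-\tau\alpha)h(x)+\tau^2q(t)\big)+O(\varepsilon^3), \tag{4.1}$$

*where $t=t(\lambda)$ and $\alpha=\alpha(\lambda)$. Moreover, for any fixed $\Lambda$, if $x$ is close enough to $x^*$ and $\|u\|\ge\varepsilon^{3/2}$, then $\alpha=1$ on $[0,\Lambda]$.*

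*Proof.* Let $e=x-x^*$. From $h(x)=\nabla h(x^*)^Te+O(\|e\|^2)$ we get $e-Zu=O(\|h(x)\|+\|e\|^2)$. Hence $e=O(\varepsilon)$ and $e=Zu+O(\varepsilon^2)$. It follows that

$$p=O(\varepsilon^2),\qquad Z(x)=Z+O(\varepsilon),\qquad Z(x)^T\nabla f(x)=Z(x)^T\nabla_xL(x,v^*)=Gu+O(\varepsilon^2). \tag{4.2}$$

The inverse in (2.1) is bounded and differs from $(A+\lambda I)^{-1}$ by $O(\varepsilon)$, uniformly in $\lambda$. So $\Delta x=Zt+O(\varepsilon^2)$ and $t=O(\varepsilon)$. Taylor's theorem now gives

$$L(x+\tau\Delta x,v^*)-f(x^*)=\tfrac12(u+\tau t)^TG(u+\tau t)+O(\varepsilon^3),$$

$$h(x+\tau\Delta x)=(1-\tau\alpha)h(x)+\tau^2q(t)+O(\varepsilon^3).$$

Since $N$ is Lipschitz, (4.1) follows from (2.3).

If $\|u\|\ge\varepsilon^{3/2}$ and $p\ne0$, then (4.2) shows that $\|Z(x)^T\nabla f\|/\|p\|$ is at least a positive multiple of $\varepsilon^{-1/2}$. The last assertion follows from (2.2). ∎

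The case $\tau=0$ shows that $E(x)=\frac12u^TGu+N(h(x))+O(\varepsilon^3)$. Thus $E(x)$ lies between two positive multiples of $\varepsilon^2$.

**THEOREM 4.2.** *Under the assumptions of § 2, including (2.4), let $\operatorname{cond}A\le\kappa$. Then, as $x\to x^*$ and uniformly in $B$,*

$$\min_{\lambda\ge0}E(x+\Delta x(\lambda))\le\left(1-\frac{\sigma}{\theta\min\{J(\kappa),K(d)\}}\right)E(x)+O\big(E(x)^{3/2}\big), \tag{4.3}$$

*whereas for a line search*

$$\min_{0\le\tau\le1}E(x+\tau\Delta x(0))\le\left(1-\frac{\min\{\sigma,1\}}\theta\right)E(x)+O\big(E(x)^{3/2}\big). \tag{4.4}$$

*Proof.* By (4.1), the subadditivity of $N$ and (2.4),

$$E(x+\tau\Delta x)\le\tfrac12u^TGu+\tau g^Tt+\tfrac12\theta\tau^2\,t^TAt+(1-\tau\alpha)N(h(x))+O(\varepsilon^3). \tag{4.5}$$

Also $W=u^TGA^{-1}Gu\ge\sigma u^TGu$, because $A^{-1}\succeq\sigma G^{-1}$. For $\lambda=0$ and $\tau=1/\theta$ the second and third terms on the right of (4.5) add up to $-W/(2\theta)$. This gives (4.4).

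Now take $\tau=1$. If $\|u\|<\varepsilon^{3/2}$, the choice $\lambda=0$ makes the right-hand side of (4.5) equal to $O(\varepsilon^3)$. Otherwise, by Lemma 4.1, $\alpha=1$ at the $\lambda$ supplied by Theorem 3.2. The right-hand side is then $\frac12u^TGu-D(\lambda)+O(\varepsilon^3)$. In both cases (4.3) follows. ∎

Theorem 3.3 concerns a single step, and a bad step might be followed by good ones. To make the loss persist, we build data for which the best point of the curve is $\lambda=0$. We then arrange that the full step reproduces the data on a smaller scale. From here on the $b_i$ need not be ordered.

**LEMMA 4.3.** *Let $W=J(\kappa)$ with $\kappa>1$, or $W=K(d)$ with $d\ge2$. There are positive numbers $b_i,w_i$ with $\sum w_i=W$ such that the function*

$$D_0(\lambda)=w_1\,\xi(\lambda,b_1)+\sum_{i\ge2}w_i\,\psi(\lambda,b_i)$$

*satisfies*

$$D_0(0)=1,\qquad D_0'(0)<0,\qquad D_0(\lambda)<1\quad\text{for }\lambda>0. \tag{4.6}$$

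*In the first case all the $b_i$ lie in $[1,\kappa]$. In the second case there are $d$ of them.*

*Proof.* In the first case take $b_1=1$ and $w_1=\kappa^\gamma$, and obtain the other terms by discretizing $\omega$. By (3.2) the total mass is $J$, and before discretization $D_0(\lambda)=\kappa/(\kappa+\lambda)$. The value at $0$ is unchanged by discretization, since $\psi(0,b)$ does not depend on $b$. A fine discretization also preserves the two inequalities.

In the second case take the terms $i=2,\dots,d$ from Theorem 3.3(b) in dimension $d-1$. Scale their weights to have sum $W'=(2/\theta)(\theta-1)^2K(d-1)$, and call their contribution $D_1$. For small $\epsilon$,

$$\sup D_1\le(1+\epsilon)(\theta-1)^2/\theta^2<1.$$

Put $w_1=1-D_1(0)>0$. Since $D_1(0)=(1-\theta/2)W'$, the total weight is $1+\theta W'/2=K(d)$.

Let $C>0$ bound $|D_1'|$, and let $b_1\le w_1/(3C)$. For $\lambda\le w_1/(3C)$,

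$$D_0(\lambda)-1\le\lambda\left(C-\frac{w_1}{b_1+\lambda}\right)\le-\frac{C\lambda}2.$$

For larger $\lambda$ we have $D_0(\lambda)\le3Cb_1+\sup D_1$, which is less than $1$ if $b_1$ is small. ∎

**THEOREM 4.4.** *Let $W=J(\kappa)$ or $W=K(d)$. Suppose that $W>2$ and $0<\rho<1-2/W$. There are a quadratic objective, one quadratic constraint, a coefficient $\mu$ and a constant matrix $B$ with the following properties.*

(a) *The assumptions of § 2 hold, including (2.4) with $\sigma=1+\rho$. In the first case $\operatorname{cond}A\le\kappa$, and in the second case $n-m=d$.*

(b) *There is an open set, with $x^*$ in its closure, from every point of which the exact λ-search converges to $x^*$ with*

$$\lim_{k\to\infty}\frac{E(x^{k+1})}{E(x^k)}=\rho^2.$$

*Proof.* Take the data of Lemma 4.3 and define

$$A=\operatorname{diag}(b_1,b_2,\dots),\qquad H=\theta\operatorname{diag}(0,b_2,b_3,\dots),\qquad g_i=\sqrt{w_ib_i},$$

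together with $G=\sigma A$ and $S=H-G$. Then $D_0(\lambda)=-g^Tt(\lambda)-\frac12t(\lambda)^THt(\lambda)$. From $D_0(0)=1$ we get

$$t(0)^TG\,t(0)=\sigma W<2(W-1)=t(0)^TH\,t(0)\le\theta W.$$

Thus $t(0)^TS\,t(0)>0$ and $\sigma<\theta$. Choose $\zeta\in(0,1)$ with $(1+\zeta)\sigma\le\theta$. For $x=(u,y)$ with $y\in\mathbb R$, let

$$h(x)=y+\tfrac12u^TSu,\qquad f(x)=\tfrac12u^TGu+\frac{1-\zeta}2\,h(x),\qquad \mu=\frac{1+\zeta}2,\qquad B=\begin{pmatrix}A&0\\0&1\end{pmatrix}.$$

The solution is $x^*=0$, with multiplier $v^*=-(1-\zeta)/2$ and reduced Hessian $G$. We have $N(s)=\max\{s,-\zeta s\}$ and $E(x)=\frac12u^TGu+N(h(x))$. Furthermore

$$\Phi(t)=\max\left\{t^THt,\ (1+\zeta)\,t^TGt-\zeta\,t^THt\right\}\le\theta\,t^TAt.$$

This proves (a).

Put $\bar u=G^{-1}g=-t(0)/\sigma$ and $M=1+\sigma^2\bar u^TS\bar u/(2\rho^2)$. Consider the points $x$ that can be represented as

$$u=a\hat u,\qquad h(x)=a^2\hat h,\qquad 0<|a|<a_0,\qquad \|\hat u-\bar u\|<r,\qquad |\hat h|<M. \tag{4.7}$$

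We claim that if $a_0$ and $r$ are small, then at every such point $\lambda=0$ is the only minimizer in Step 2.

Fix $\Lambda$ with $g^T(A+\Lambda I)^{-1}g<\frac12$. The quantities $\varepsilon$ and $\|u\|$ are both of exact order $|a|$, so Lemma 4.1 gives $\alpha=1$ on $[0,\Lambda]$. For these $\lambda$ write $\Delta x=(a\hat t,\Delta y)$. Eliminating $\Delta y$ by means of the linearized constraint shows that $\hat t$ minimizes

$$\hat u^TG\hat t+\tfrac12\hat t^T(A+\lambda I)\hat t+\tfrac12a^2(1+\lambda)\big(\hat h+\hat u^TS\hat t\big)^2.$$

So $\hat t$ is a smooth function of $(\lambda,\hat u,\hat h,a^2)$, and it equals $t(\lambda)$ when $\hat u=\bar u$ and $a=0$. Since $h(x+\Delta x)=\frac12a^2\hat t^TS\hat t$, we have

$$a^{-2}E(x+\Delta x)=\tfrac12\hat u^TG\hat u+\hat u^TG\hat t+\tfrac12\Phi(\hat t)\ \ge\ \tfrac12\hat u^TG\hat u-\hat D(\lambda), \tag{4.8}$$

where $\hat D(\lambda)=-\hat u^TG\hat t-\frac12\hat t^TH\hat t$. Equality holds at $\lambda=0$, because $\hat t^TS\hat t>0$ there.

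As $a_0,r\to0$, the function $\hat D$ tends to $D_0$ in $C^1[0,\Lambda]$, uniformly over (4.7). By (4.6), therefore, $\hat D(\lambda)<\hat D(0)$ on $(0,\Lambda]$, and $\hat D(0)>\frac12$. For $\lambda\ge\Lambda$, (4.1) and $N\ge0$ give

$$a^{-2}E(x+\Delta x)\ge\tfrac12\hat u^TG\hat u-\hat u^TG(A+\Lambda I)^{-1}G\hat u-O(|a|)\ge\tfrac12\hat u^TG\hat u-\tfrac12.$$

Together with (4.8) this proves the claim.

At $\lambda=0$ we have $\hat t=-\sigma\hat u+O(a^2)$. The next point is therefore represented by

$$a^+=-\rho a,\qquad \hat u^+=\hat u+O(a^2),\qquad \hat h^+=\frac{\sigma^2}{2\rho^2}\,\hat u^TS\hat u+O(a^2),$$

and $|\hat h^+|<M$ if $a_0$ and $r$ are small. The changes in $\hat u$ are bounded by a geometric series. Hence for a small enough $a_1$, all iterates satisfy (4.7) whenever the first one has

$$0<a<a_1,\qquad \|\hat u-\bar u\|<r/2,\qquad |\hat h|<M.$$

These starting points form an open set with $0$ in its closure. Along any such run $\hat u^k$ converges to a nonzero vector, and so $\hat h^k$ converges too. Thus $E(x^k)/(a^k)^2=\frac12(\hat u^k)^TG\hat u^k+N(\hat h^k)$ has a positive limit, and (b) follows. ∎

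**COROLLARY 4.5.** *Consider all runs of the exact λ-search that converge to $x^*$ under the assumptions of § 2, with $\sigma=1$ and $\operatorname{cond}A^k\le\kappa$. Let $\varrho$ be the supremum of $\limsup E(x^{k+1})/E(x^k)$ over all problems and all such runs, a terminating run counting as $0$. Then*

$$\frac1{\theta J(\kappa)}\le1-\varrho\le\frac4{J(\kappa)}.$$

*If $d$ is prescribed instead of $\kappa$, the same inequalities hold with $K(d)$ in place of $J(\kappa)$.*

*Proof.* The left inequality follows from (4.3). The right one is trivial if $W\le2$, where $W$ denotes $J(\kappa)$ or $K(d)$. If $W>2$, Theorem 4.4 gives $\varrho\ge(1-2/W)^2\ge1-4/W$. ∎

On the problems of Theorem 4.4, by contrast, (4.4) gives a line search a factor of at most $1-1/\theta$, however large $\kappa$ and $d$ are.

One might blame the loss on the greediness of the search and hope for better radii, perhaps with occasional increases of $PL$. To test this, call (1.1) a *model problem* if the constraints are linear, $f$ is quadratic, $x^0$ is feasible, $B$ is constant and $G=\theta A$. A step with parameter $\lambda$ then multiplies the $i$th eigencomponent of $u$ by $1-\theta\xi(\lambda,b_i)$. Hence

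$$\frac{E(x^k)}{E(x^0)}=\sum_i p_i\,R_k(b_i),\qquad R_k(b)=\prod_{j=0}^{k-1}\left(\frac{\lambda^j-(\theta-1)b}{\lambda^j+b}\right)^2, \tag{4.9}$$

where the probability vector $(p_i)$ is determined by $x^0$ and can be arbitrary. For $\theta=2$, minimizing $\max R_k$ is the classical problem of ADI parameters [16]. We use the method customary for such problems, which is to average logarithms and equidistribute the parameters [13].

For $\theta>2$, let $\beta$ be the root in $(0,\frac12)$ of

$$(\theta-1)^\beta\cos\pi\beta=1. \tag{4.10}$$

It exists and is unique, because the logarithm of the left-hand side is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ at $\frac12$.

**THEOREM 4.6.** *Let $\theta>2$ and $\kappa>1$.*

(a) *For every $k$ there is a model problem with $\operatorname{cond}A\le\kappa$ and $x^0\neq x^*$, whose dimension may depend on $k$, $\kappa$ and $\theta$, such that for all $\lambda^0,\dots,\lambda^{k-1}\ge0$*

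$$E(x^k)\ge\tfrac12\,(\theta-1)^{-2k/(\kappa^\beta-1)}E(x^0).$$

(b) *There are a constant $c_0(\theta)>0$, an integer $k_0(\theta,\kappa)$ and a sequence $\{\lambda^j\}$ depending only on $\theta$ and $\kappa$ such that*

$$E(x^k)\le\exp(-2c_0k\kappa^{-\beta})\,E(x^0)\qquad(k\ge k_0)$$

*for every model problem in which the eigenvalues of $A$ lie in $[1,\kappa]$.*

*Proof.* Let $c=\theta-1>1$ and define

$$\ell(s)=\log\frac{s+1}{|s-c|},\qquad F(s)=\int_s^\infty z^{\beta-1}\ell(z)\,dz.$$

Then $R_k(b)=\exp\big(-2\sum_j\ell(\lambda^j/b)\big)$. For $0<\beta<1$ we have the standard Mellin integrals [5]

$$\int_0^\infty z^{\beta-1}\log\Big(1+\frac1z\Big)dz=\frac{\pi}{\beta\sin\pi\beta},\qquad \int_0^\infty z^{\beta-1}\log\Big|1-\frac cz\Big|\,dz=\frac{\pi c^\beta\cos\pi\beta}{\beta\sin\pi\beta}.$$

So (4.10) says exactly that $F(0)=0$. The function $\ell$ is negative before $(c-1)/2$ and positive after it, and $\ell\ge-\log c$. Consequently

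$$0<F(s)\le s^\beta\,\frac{\log c}\beta\qquad(s>0).$$

(a) For $\lambda>0$,

$$\int_1^\kappa b^{-\beta-1}\ell(\lambda/b)\,db=\lambda^{-\beta}\left[F(\lambda/\kappa)-F(\lambda)\right]\le\kappa^{-\beta}\,\frac{\log c}\beta,$$

and for $\lambda=0$ the integral is negative. Give $[1,\kappa]$ the probability density proportional to $b^{-\beta-1}$. The mean of $\ell(\lambda/b)$ is then at most $\log c/(\kappa^\beta-1)$ for every $\lambda\ge0$. By Jensen's inequality the mean of $R_k$ is at least $c^{-2k/(\kappa^\beta-1)}$.

For fixed $k$, the functions $R_k$ have a Lipschitz constant on $[1,\kappa]$ that does not depend on the $\lambda^j$. One fine discretization of the density therefore retains half of this lower bound for all choices of the $\lambda^j$. It supplies the $b_i$ and $p_i$ in (4.9).

(b) We have $s^{-\beta}F(s)\to(\log c)/\beta$ as $s\to0$, and $s\,\ell(s)\to c+1$ as $s\to\infty$. So there are $C_1,C_2>0$, depending only on $\theta$, with

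$$F(s)\ge C_1s^\beta\quad(0<s\le1),\qquad F(s)\le C_2s^\beta\ell(s)\quad(s\ge2c).$$

Let $\Lambda=2c\kappa$. Take the measure $\lambda^{\beta-1}d\lambda$ on $[1,\Lambda]$ and add a mass $C_2\Lambda^\beta$ at $\Lambda$. For $b\in[1,\kappa]$ the integral of $\ell(\lambda/b)$ is

$$b^\beta F(1/b)-b^\beta F(\Lambda/b)+C_2\Lambda^\beta\ell(\Lambda/b)\ge C_1.$$

The total mass is at most $(1/\beta+C_2)\Lambda^\beta$. After normalization, the mean of $\ell(\lambda/b)$ thus exceeds $c_0\kappa^{-\beta}$ on $[1,\kappa]$, for some $c_0(\theta)>0$. By monotone convergence and compactness, this remains true with $\ell$ replaced by the continuous function $\min\{\ell,T\}$ for some $T$.

Choose $\{\lambda^j\}$ in $[1,\Lambda]$ with empirical distributions that converge weakly to the normalized measure. The averages of $\min\{\ell(\lambda^j/b),T\}$ then converge uniformly in $b$, by equicontinuity. Hence $R_k\le\exp(-2c_0k\kappa^{-\beta})$ on $[1,\kappa]$ for all large $k$. ∎

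On model problems, then, the best radii need on the order of $\kappa^\beta$ iterations per digit of accuracy. Theorem 3.2 bounds the corresponding number for the exact λ-search by $O(\kappa^\gamma)$. We have not determined its exponent on this narrower class.

**5. Implementation.** We close with some consequences for the design of a program.

*Halving the radius.* An improvement on the Cauchy estimate does not require an exact search or knowledge of $\theta$. Suppose that the constraints are linear, $x$ is feasible and $g=Z^T\nabla f(x)\ne0$. Suppose also that

$$f(x+Zt)\le f(x)+g^Tt+\tfrac12\theta\,t^TAt\qquad\text{for all }t.$$

Fix $\eta\in(0,1)$. Start from the radius $\|t(0)\|$ and halve it until the step $t(\lambda)$ of that length reduces $f$ by at least $\eta P(\lambda)$. Put $\gamma_\eta=1-2(1-\eta)/\theta$. If $\gamma_\eta\le0$, the first trial is accepted.

**THEOREM 5.1.** *In this setting let $\gamma_\eta>0$ and $\operatorname{cond}A\le\kappa$. Then the accepted step reduces $f$ by at least*

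$$\frac\eta8\left(\frac{1-\gamma_\eta}\kappa\right)^{\nu}W,\qquad\text{where}\quad \nu=\frac1{\log_2(1+1/\gamma_\eta)}<1.$$

*Proof.* We use the notation of § 3 and write $\xi_i=\xi(\lambda,b_i)$. A rejected $\lambda$ satisfies $D(\lambda)<\eta P(\lambda)$, that is,

$$\sum w_i\xi_i(1-\xi_i)<\gamma_\eta\sum w_i\xi_i. \tag{5.1}$$

In particular $\xi_d>1-\gamma_\eta$, so $\lambda<b_d/(1-\gamma_\eta)$. Hence the process terminates.

Let $\lambda'$ be the next trial value and $R=P(\lambda)/P(\lambda')$. The quotient $P(\lambda)/\|t(\lambda)\|$ is nondecreasing, as Marquardt observed [10]. Indeed, with $m_j=g^T(A+\lambda I)^{-j}g$, its logarithmic derivative is $m_3/m_2-m_2/m_1\ge0$. Therefore $1\le R\le2$.

If $\lambda>0$ and $\lambda'=s\lambda$, then $\xi(\lambda',b_i)=\xi_i/[1+(s-1)(1-\xi_i)]$. Jensen's inequality and (5.1) give $R\le1+(s-1)\gamma_\eta$. The convex function $R^{1/\nu}$ agrees with $1+(R-1)/\gamma_\eta$ at $R=1$ and $R=2$, so $R^{1/\nu}\le s$. In other words, $\lambda^\nu P(\lambda)$ does not decrease from one trial to the next.

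Trials with $\lambda\le b_1$ have $P\ge W/2$, and the first trial beyond $b_1$ has $P\ge W/4$. It follows that every rejected trial has $P\ge\frac14W\big((1-\gamma_\eta)/\kappa\big)^\nu$. The accepted trial has at least half this value. ∎

The table compares the three exponents of $\kappa$. The Cauchy estimate has exponent $1$ and a line search has exponent $0$.

| $\theta$ | Best radii on model problems, $\beta$ | Exact λ-search, $\gamma$ | Upper bound for halving as $\eta\to0$, $\nu$ |
|---|---|---|---|
| 3 | ≈ 0.14 | 1/3 | 1/2 |
| 5 | 1/4 | 3/5 | ≈ 0.71 |
| 9 | 1/3 | 7/9 | ≈ 0.84 |

*The penalty coefficients.* Large coefficients increase $\theta$ even when the Hessian is exact. Let $f=y$ and $h=\frac12(u^TAu+y^2)-y$, so that $x^*=0$ and $v^*=1$, and take $B=\nabla^2_{xx}L(x^*,v^*)$. Then (2.4) holds with equality for $\sigma=1$ and $\theta=\mu$. At feasible points (4.1) becomes

$$E(x+\Delta x(\lambda))=E(x)-D(\lambda)+O(\varepsilon^3).$$

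So the single-step losses of Theorem 3.3 occur with the exact Hessian.

The program in [15] steers $\mu_i$ toward twice the modulus of a multiplier estimate, which in this example is exactly the threshold. More generally, suppose that $f$ and each $v_i^*h_i$ are convex, $\mu_i=2|v_i^*|>0$ and $A=G$. Then (2.4) holds with $\sigma=1$ and $\theta=2$, and the loss in (4.3) is only $\min\{1+\log\kappa,\ d\}$.

*Adding a line search.* One can also search along $\Delta x(0)$ and keep whichever of the two points has the smaller value of $PL$. The result satisfies (4.4), so the dependence on $\kappa$ and $d$ disappears. Nocedal and Yuan [11] proposed backtracking along a rejected trust region step in order to avoid solving the subproblem again. Theorem 4.4 shows that searching along the quasi-Newton step can also reduce the asymptotic number of iterations by an arbitrarily large factor when $\theta\ge2$.
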